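\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\tf}{\tau^{f}_{rl}}
\newcommand{\tb}{\tau^{b}_{rl}}
\newcommand{\vt}{\vartheta}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Global Stability of the TCP CUBIC Fluid Model on Arbitrary Networks under a Quadratic Delay Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fluid model of TCP CUBIC due to Vardoyan, Hollot and Towsley is locally stable on a single link, but in simulations it does not always converge. We study this model on arbitrary networks with constant heterogeneous delays and monotone, locally Lipschitz link losses that add along routes. We: (1) construct an explicit storage function for a CUBIC source; (2) show that the unique fixed point maximizes a network utility and is locally asymptotically stable for all delays; and (3) prove that it is \emph{globally} asymptotically stable whenever $LT^2\le\epsilon$. Here $L\ge1$ bounds the slopes of the loss functions, $T$ bounds the round-trip times, and $\epsilon>0$ depends on the network but not on $L$ or $T$. The product $LT$, which classical delay conditions keep bounded, may be arbitrarily large. For the original loss model with fixed topology and parameter ratios and with $C\tau\ge1$, the condition is that $cC^2\tau^5$ be small, where $c$ is CUBIC's scaling factor and $C$ and $\tau$ are the capacity and delay scales. A single-link example shows that this condition is optimal up to the constant.
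\end{abstract}

\section{Introduction}
A theory of a congestion controller should say which allocation of bandwidth the controller selects in a network, and when the flows reach it. For controllers described by one differential equation per flow, such a theory has been developed since the work of Kelly, Maulloo and Tan \cite{kmt}. CUBIC \cite{cubic}, the default controller in Linux, is not of this kind. Its window depends on the window before the last loss and on the time since that loss. Vardoyan, Hollot and Towsley \cite{vht} built a fluid model on these two variables. They proved local stability for identical flows on one link, and they observed in simulations that distant initial conditions converge for some parameters and not for others.

Two obstacles stand between their result and a global theory for networks. The first is that CUBIC's fixed point lies on the plateau of its window function, where the feedback gain vanishes. The rate of a flow does not determine the direction in which it moves, so the usual utility function is not a Lyapunov function, even without delay. The second is that the gain is large away from the plateau. Under the loss model of \cite{vht}, the product of loop gain and delay is then proportional to the window size. An argument that treats delay as a small perturbation therefore covers only windows of bounded size.

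We overcome the first obstacle with an exact dissipation identity for a CUBIC source. For the second, we prove a companion inequality for a low-pass filtered sending rate, and we show that a link can have a large loss only while some flow is correspondingly far from its plateau. Together these facts force convergence even when the product of gain and delay is large.

The contributions of this work are listed below. They concern the fluid model with fixed routes, constant delays, and additive, monotone, locally Lipschitz losses (Assumption~A).
\begin{itemize}
\item On every network and for all delays, the fixed point maximizes a concave utility and is locally asymptotically stable. Near it, the sending rates converge as $O(t^{-1/2})$ (Theorem~\ref{thm:local}).
\item On every network, the fixed point is globally asymptotically stable if the loss slope times the \emph{square} of the largest delay is below a network-dependent constant (Theorem~\ref{thm:global}). This is the main result.
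\item For the loss model of \cite{vht}, with fixed topology and parameter ratios and $C\tau\ge1$, global stability holds when $cC^2\tau^5$ is small. For a power-law small-buffer loss model, it holds for any fixed delays at all sufficiently large capacities (Corollary~\ref{cor}).
\item On one link, global stability fails when $cC^2\tau^5$ is large and $c\tau^2/C$ is small (Theorem~\ref{thm:sharp}). Hence the quadratic condition cannot be improved in general, except in its constant.
\end{itemize}

Section~\ref{sec:back} reviews related work and Section~\ref{sec:model} defines the model. Section~\ref{sec:analysis} contains the stability analysis, which Section~\ref{sec:app} applies to two loss models. Section~\ref{sec:concl} concludes. One a priori estimate is proved in the Appendix.

\section{Background}\label{sec:back}
The closest work is \cite{vht}, where a Lyapunov--Razumikhin function gives local stability on one link, together with an $O(t^{-1/4})$ bound on the state. Scherrer \emph{et al.} \cite{sps} use the same CUBIC equations to study competition with BBR at one bottleneck. Poojary and Sharma \cite{ps} compute steady-state throughputs of CUBIC flows in general networks. We know of no earlier convergence theorem for this model on a general topology.

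For sources with one state variable, Kelly \emph{et al.} \cite{kmt} prove global stability without delay. Johari and Tan \cite{jt} and Vinnicombe \cite{vin} give local conditions that bound a product of gain, loss slope and delay. Global results with heterogeneous delays include those of Ying \emph{et al.} \cite{yds}, who restrict the controller and price parameters, and of Papachristodoulou and Peet \cite{pp}, whose conditions resemble the linearized ones. A bound on slope times delay is natural for these sources, since $\dot x(t)=-Lx(t-T)$ is unstable for $LT>\pi/2$.

Our proofs use three established ideas. Pairing the price with the derivative of the rate comes from the passivity framework of Wen and Arcak \cite{wa}; see also Angeli's counterclockwise systems \cite{ang}. Our first storage function is an integral along curves ending on the equilibrium set, like those used for Duhem hysteresis in \cite{joa}. The filtered link inequality (\ref{eq:link2}) is an instance of a Zames--Falb multiplier \cite{zf}. What is new is the pair of storage functions for CUBIC, and the estimates that turn its plateau into a quadratic delay condition.

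\section{The Model}\label{sec:model}
There are finitely many flows $r$ and links $l$. Each flow uses a nonempty set of links, and we write $l\in r$ if $r$ uses $l$. The round-trip time of $r$ splits at each $l\in r$ as $\tau_r=\tf+\tb$, with nonnegative forward and backward parts. Link $l$ has a loss function $P_l$.

\begin{table}[h]
\centering
\begin{tabular}{l|l}
Term & Definition\\\hline
$b_r\in(0,1)$, $c_r>0$ & decrease factor and scaling factor of flow $r$\\
$s_r$ & time since the last loss\\
$K_r=(b_rW_{\max,r}/c_r)^{1/3}$ & time from a loss to the plateau\\
$x_r=W_r/\tau_r$ & sending rate\\
$\lambda_r$ & rate of loss indications\\
$y_l$, $p_l$, $q_r$ & link load, link loss, route loss
\end{tabular}
\caption{Notation.}
\end{table}

The source equations of \cite{vht} are $\dot W_{\max}=\lambda(W-W_{\max})$ and $\dot s=1-\lambda s$, with $W=W_{\max}+c(s-K)^3$. Setting $k_r=c_r/(b_r\tau_r)$, they become
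\begin{equation}\label{eq:source}
\frac{d}{dt}K_r^3=\lambda_rb_r(s_r-K_r)^3,\qquad \dot s_r=1-\lambda_rs_r,\qquad x_r=k_r\big(K_r^3+b_r(s_r-K_r)^3\big).
\end{equation}
We couple the sources in the standard way:
\begin{equation}\label{eq:net}
\begin{aligned}
y_l(t)&=\sum_{r\ni l}x_r(t-\tf),& p_l(t)&=P_l(y_l(t)),\\
q_r(t)&=\sum_{l\in r}p_l(t-\tb),& \lambda_r(t)&=x_r(t-\tau_r)\,q_r(t).
\end{aligned}
\end{equation}
With one flow, one link and $P(y)=(1-C/y)^+$, this is exactly the model of \cite{vht}. Until Section~\ref{sec:app} we treat $k_r>0$ as a parameter independent of the delays, which also allows $\tau_r=0$. Throughout, $T>0$ is an upper bound on the $\tau_r$. Initial conditions are continuous functions on $[-2T,0]$ with $K_r>0$ and $s_r\ge0$.

\medskip\noindent\textbf{Assumption A.} \emph{Each $P_l:[0,\infty)\to[0,\infty)$ is nondecreasing and locally Lipschitz, and there are $y^-,y^+,p_0>0$ with $P_l(y^-)\le p_0\le P_l(y^+)$ for every $l$.}
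\medskip

Such numbers exist whenever each $P_l$ vanishes at $0$ but not identically. We call the routes, the numbers $b_r,k_r$, and $(y^-,y^+,p_0)$ the \emph{network data}. They include neither the delays nor the slopes of the $P_l$.

We write $f\lesssim g$ for $f\le C_0g$, and $f\asymp g$ if $f/g$ lies between two positive constants. The symbols $c_0,C_0$ denote positive constants that may change from line to line. Unless stated otherwise, these constants and those in $O(\cdot)$ depend only on the network data and on the compact set of states under consideration.

\section{Analysis of TCP CUBIC on a Network}\label{sec:analysis}
We first find the fixed point and check that solutions exist. We then introduce coordinates in which losses act by translation, and use them to build two storage functions. The first gives local stability, and the two together give global stability. Assumption~A is in force throughout. We drop the index $r$ when discussing a single source.

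\subsection{Fixed Point Analysis}
Define
\[
U_r(x)=-3(k_r/x)^{1/3},\qquad \Phi_l(y)=\int_0^yP_l,\qquad F(x)=\sum_l\Phi_l\Big(\sum_{r\ni l}x_r\Big)-\sum_rU_r(x_r).
\]
Thus $-F$ is the net utility of \cite{kmt} for the source utilities $U_r$.

\begin{claim}
System (\ref{eq:source})--(\ref{eq:net}) has a unique fixed point. Its rate vector $\hat x$ is the minimizer of $F$.
\end{claim}
\begin{proof}
A constant state is a fixed point exactly when $\lambda_rs_r=1$ and $s_r=K_r$ for all $r$. This means $s_r=K_r=(x_r/k_r)^{1/3}$ and $q_r=1/(x_rK_r)=U_r'(x_r)$, and the last equations say $\nabla F(x)=0$. The function $F$ is strictly convex on the open positive orthant. It tends to infinity at the boundary and, by Assumption~A, as $|x|\to\infty$. It therefore has exactly one critical point, its minimizer.
\end{proof}

\subsection{Existence and Uniqueness of Solution}
Let $\rho=(K^3+s^3)^{1/3}$. Then $\frac{d}{dt}\rho^3=3s^2-\lambda\big(3s^3-b(s-K)^3\big)$. The cubic forms $3s^3-b(s-K)^3$ and $K^3+b(s-K)^3$ are positive on the closed quadrant minus the origin. Hence, for all states,
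\begin{equation}\label{eq:rho}
x\asymp\rho^3,\qquad \dot\rho\le1-c_0\lambda\rho .
\end{equation}
The right-hand side of the system is locally Lipschitz for $K>0$, so solutions exist locally, are unique, and depend continuously on the initial condition \cite{hale}. We have $s>0$ for $t>0$, since $\dot s=1$ at $s=0$. The bound $\dot\rho\le1$ excludes blow-up, and $\frac{d}{dt}K^3\ge-b\lambda K^3$ keeps $K$ positive. Solutions therefore exist for all $t\ge0$.

\subsection{Change of Variables}
Let $\eta=s/K-1>-1$ be the relative distance from the plateau, so that $x=kK^3(1+b\eta^3)$. Put
\[
h=(1+\eta)\Big(1+\frac{b\eta^3}{3}\Big),\qquad M=3+2\eta+b\eta^3,\qquad \beta=\frac{b\eta^2M}{1+b\eta^3},\qquad \lambda^*=\frac{3}{KM}.
\]
Both $h$ and $M$ are positive. From (\ref{eq:source}) we get $\dot K/K=\lambda b\eta^3/3$, and then
\begin{equation}\label{eq:basic}
\dot\eta=\frac1K-\lambda h=h(\lambda^*-\lambda)-\frac{\eta(1+b\eta^3)}{KM},\qquad \frac{\dot x}{x}=\beta(\lambda^*-\lambda).
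\end{equation}
So $\lambda^*$ is the loss rate that holds the sending rate constant, and $\beta$ is the gain.

Now define
\[
\vt=\int_0^\eta\frac{du}{h(u)},\qquad I=se^{-\vt}.
\]
We regard $\eta,h,M,\beta$ as smooth functions of $\vt$, and a prime on such a function denotes $d/d\vt$. With $\kappa=e^{\vt}/(1+\eta)$ we have $K=I\kappa$. Set
\[
\varphi=\kappa^3(1+b\eta^3),\qquad g=\frac{3}{\kappa M},\qquad \gamma=\frac{1}{\kappa h},\qquad i=\frac{e^{-\vt}b\eta^3}{3+b\eta^3}.
\]
The source equations become
\begin{equation}\label{eq:straight}
\dot I=i(\vt),\qquad \dot\vt=\frac{\gamma(\vt)}{I}-\lambda,\qquad x=kI^3\varphi(\vt),\qquad \lambda^*=\frac{g(\vt)}{I}.
\end{equation}
Computing $\dot x/x$ from (\ref{eq:straight}) and comparing with (\ref{eq:basic}), for arbitrary $\lambda$, gives
\begin{equation}\label{eq:ident}
\varphi'/\varphi=\beta,\qquad \beta(g-\gamma)=3i .
\end{equation}
The property of the cubic window that drives the analysis concerns $G=g\varphi^{1/3}=3(1+b\eta^3)^{1/3}/M$. This function equals $1$ at $\eta=0$, satisfies $\lambda^*=G\,xU'(x)$, and is strictly decreasing:
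\begin{equation}\label{eq:G}
\frac{d\log G}{d\eta}=\frac{b\eta^2}{1+b\eta^3}-\frac{2+3b\eta^2}{M}=-\frac{2(1+b^2\eta^5)}{(1+b\eta^3)M}<0\qquad(\eta>-1).
\end{equation}

\subsection{Two Storage Functions}
Define
\[
\sigma(\vt)=3-\int_0^\vt\beta g,\qquad j=\sigma-3g,\qquad S=\frac{\sigma(\vt)}{I}.
\]

\begin{claim}\label{cl:S}
For every input $\lambda(t)\ge0$,
\begin{equation}\label{eq:S}
\dot S+\frac{\lambda}{x}\dot x=-d,\qquad\text{where } d=\beta(\lambda-\lambda^*)^2+\frac{i(\vt)j(\vt)}{I^2}\ge0 .
\end{equation}
For $(K,s)$ in a compact subset of $(0,\infty)^2$, and uniformly in $\lambda$,
\begin{equation}\label{eq:d}
ij\asymp\eta^4,\qquad S+U(x)\asymp\eta^4,\qquad \eta^4+\eta^2\dot\eta^2\lesssim d,\qquad \dot x^2\lesssim\eta^2d .
\end{equation}
\end{claim}
\begin{proof}
By (\ref{eq:basic}) and (\ref{eq:straight}),
\[
\dot S+\frac\lambda x\dot x=-\frac{\sigma i}{I^2}-\frac{\beta g}{I}\Big(\frac\gamma I-\lambda\Big)+\lambda\beta\Big(\frac gI-\lambda\Big)
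=-\beta\Big(\lambda-\frac gI\Big)^2+\frac{g\beta(g-\gamma)-\sigma i}{I^2}.
\]
By (\ref{eq:ident}) the last numerator is $-ij$. Next, $j(0)=0$ and $j'=-\beta g-3g'=-3g(\log G)'>0$ by (\ref{eq:G}). So $j$ has the sign of $\eta$, as does $i$, and $ij\asymp\eta^4$ on compact sets.

We have $S+U=(\sigma-3\varphi^{-1/3})/I$. The numerator vanishes at $0$ and has derivative $\beta\varphi^{-1/3}(1-G)\asymp\vt^3$, which gives $S+U\asymp\eta^4$. The last two bounds follow from (\ref{eq:basic}) and $\beta\asymp\eta^2$.
\end{proof}

Without delays, (\ref{eq:S}) shows that $\sum_rS_r+\sum_l\Phi_l(y_l)$ has derivative $-\sum_rd_r$, on every network and in the whole state space. With delays and steep losses, $\dot x$ may oscillate rapidly. We therefore need a second inequality, in which $x$ is replaced by a smoothed rate.

\begin{claim}\label{cl:Smu}
Let $\cK\subset(0,\infty)^2$ be compact and fix a sufficiently large $\mu$. There is a bounded function $\tilde S(K,s,z)$ with the following property. If $(K,s)$ stays in $\cK$, $z$ stays in $[\min_\cK x,\max_\cK x]$, and $\dot z=\mu(x-z)$, then for every input $\lambda(t)\ge0$,
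\begin{equation}\label{eq:Smu}
\frac{d\tilde S}{dt}+\frac\lambda x\dot z\le-c_0(\eta^4+\dot z^2).
\end{equation}
\end{claim}
\begin{proof}
Choose a compact interval $\Theta$ in the range of $\vt$ whose interior contains $0$ and all values of $\vt$ on $\cK$. Modify $\varphi$ and $g$ outside $\Theta$ so that they are smooth on $\mathbb R$, $\varphi$ maps onto $(0,\infty)$, and $\varphi'>0$ away from $0$. Extend $\beta=\varphi'/\varphi$, $\sigma$ and $j$ accordingly. Define $\zeta$ by $z=kI^3\varphi(\zeta)$; it stays in a compact set. Let
\[
\tilde S=\frac{\sigma(\zeta)}{I}+\mu\int_\zeta^\vt\Big(1-\frac{\varphi(\zeta)}{\varphi(u)}\Big)du,\qquad
v=\frac{\varphi(\vt)}{\varphi(\zeta)}-1=\frac xz-1,\qquad m=\int_\zeta^\vt\frac{\varphi(\zeta)}{\varphi(u)}du .
\]
We view $\tilde S$ as a function of $I$, $\vt$ and $\omega=\log\varphi(\zeta)$. It is continuously differentiable, even at $\zeta=0$, because $d\sigma(\zeta)=-g(\zeta)\,d\omega$ and the integrand vanishes at its lower limit. Its partial derivatives are
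\[
\partial_I\tilde S=-\frac{\sigma(\zeta)}{I^2},\qquad \partial_\vt\tilde S=\frac{\mu v}{1+v}=\frac{\dot z}{x},\qquad \partial_\omega\tilde S=-\frac{g(\zeta)}{I}-\mu m .
\]
Also $\dot\omega=\mu v-3i(\vt)/I$. When we substitute (\ref{eq:straight}), the terms containing $\lambda$ cancel:
\begin{equation}\label{eq:cancel}
\frac{d\tilde S}{dt}+\frac\lambda x\dot z=-\frac{i(\vt)j(\zeta)}{I^2}-\mu^2mv+\frac{\mu R}{I},\qquad
R=\frac{\gamma(\vt)v}{1+v}-g(\zeta)v+3i(\vt)m .
\end{equation}
Put $\delta=\vt-\zeta$ and $a=|\vt|+|\zeta|$. Since $\log(1+v)=\int_\zeta^\vt\beta$ and $\beta(u)\asymp u^2$, we have $v\asymp a^2\delta$. Also $m\asymp\delta$, so $mv\asymp a^2\delta^2$.

We next show that $|R|\lesssim a^2\delta^2$. If $\zeta\notin\Theta$, then $a$ and $|\delta|$ are bounded below, and the bound is immediate. If $\zeta\in\Theta$, Taylor's theorem gives
\begin{gather*}
v=\beta(\zeta)\delta+O(a\delta^2),\qquad m=\delta+O(a^2\delta^2),\qquad i(\vt)=i(\zeta)+O(a^2|\delta|),\\
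\gamma(\vt)/(1+v)=\gamma(\zeta)+O(|\delta|),\qquad \gamma(\zeta)-g(\zeta)=O(a).
\end{gather*}
Hence $R=\delta\,[\beta(\gamma-g)+3i](\zeta)+O(a^2\delta^2)$, and the bracket vanishes by (\ref{eq:ident}).

Finally, $i(\vt)j(\zeta)\ge c_0\vt^4-C_0|\vt|^3|\delta|$. By Young's inequality, the right-hand side of (\ref{eq:cancel}) is therefore at most
\[
-c_0\vt^4-(c_0\mu^2-C_0\mu-C_0)\,a^2\delta^2,
\]
with constants independent of $\mu$. Since $\dot z^2=\mu^2z^2v^2\lesssim\mu^2a^2\delta^2$ and $\vt\asymp\eta$, the claim follows for large $\mu$.
\end{proof}

From now on, $x$, $z$ and $\eta$ without an index denote vectors over the flows, and $d=\sum_rd_r$.

\subsection{Local Stability and Convergence}
\begin{theorem}\label{thm:local}
Under Assumption A, on every network and for all delays, the fixed point of (\ref{eq:source})--(\ref{eq:net}) is locally uniformly asymptotically stable. Every solution that converges to it satisfies $|x(t)-\hat x|=O(t^{-1/2})$.
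\end{theorem}
\begin{proof}
In this theorem and its proof, constants may also depend on the delays and the loss functions. For $t\ge2T$ let $\xi=\nabla F(x(t))$ and $\Omega=\int_{t-2T}^t|\dot x|^2$. On a compact set of states, removing all delays from $\lambda_r/x_r$ changes it by $O(\Omega^{1/2})$. Thus $\lambda_r/x_r=U_r'(x_r)+\xi_r+O(\Omega^{1/2})$. Since $\lambda_r^*=x_rU_r'(x_r)+O(|\eta|)$, equation (\ref{eq:basic}) gives
\begin{equation}\label{eq:etaxi}
\dot\eta_r=-h_rx_r\xi_r+O(|\eta|+\Omega^{1/2}).
\end{equation}

We now work in a small neighborhood of the fixed point. There $F$ is strongly convex with Lipschitz gradient, so $F(x)-F(\hat x)\asymp|x-\hat x|^2\asymp|\xi|^2$. Let
\[
V_0=\sum_r\big(S_r+U_r(x_r)\big)+F(x)-F(\hat x)+2\int_{t-2T}^t(u-t+2T)|\dot x(u)|^2du .
\]
By (\ref{eq:S}), and then by $|\dot x|^2\lesssim|\eta|^2d$ with $|\eta|$ small,
\[
\dot V_0\le-d+C_0|\dot x|\Omega^{1/2}+4T|\dot x|^2-2\Omega\le-\tfrac12d-\Omega .
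\]
Almost everywhere $|\dot\xi|\lesssim|\dot x|$. So (\ref{eq:etaxi}) and Young's inequality give
\[
\frac{d}{dt}\sum_r\eta_r\xi_r^3\le-c_0|\xi|^4+C_0(d+\Omega).
\]
For small $\alpha>0$, the functional $V=V_0+\alpha\sum_r\eta_r\xi_r^3$ therefore satisfies
\[
|\eta|^4+|x-\hat x|^2\lesssim V\lesssim|\eta|^4+|\xi|^2+\Omega,\qquad
\dot V\le-c_0(|\eta|^4+|\xi|^4+\Omega).
\]
In particular $\dot V\le-c_0V^2$. By continuous dependence, an initial condition close to the fixed point stays close on $[0,2T]$ and makes $V(2T)$ small. The solution then remains in the neighborhood, and $V(t)\le V(2T)/\big(1+c_0V(2T)(t-2T)\big)$. Since $(x,\eta)$ are coordinates for the state, both assertions follow.
\end{proof}

\subsection{Global Stability}
\begin{theorem}\label{thm:global}
For all network data there are $\bar y<\infty$ and $\epsilon>0$ with the following property. Suppose that the loss functions satisfy Assumption A with these data and are $L$-Lipschitz on $[0,\bar y]$, where $L\ge1$. If
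\[
L\,\max_r\tau_r^2\le\epsilon,
\]
then the fixed point of (\ref{eq:source})--(\ref{eq:net}) is globally asymptotically stable.
\end{theorem}

For the proof we take $\epsilon\le1$ and $T=(\epsilon/L)^{1/2}$, so that
\begin{equation}\label{eq:small}
T\le\sqrt\epsilon,\qquad LT^2\le\sqrt\epsilon\le1 .
\end{equation}
The constants in $\lesssim$ and $O(\cdot)$ below do not depend on $L$, $T$ or $\epsilon$. We start with a bound whose proof is in the Appendix.

\begin{claim}\label{cl:absorb}
There are $\bar y$ and a compact set $\cK\subset(0,\infty)^2$, depending only on the network data, such that the following holds for small $\epsilon$. Every solution satisfies, for all large $t$,
\[
(K_r,s_r)\in\cK,\qquad y_l\le\bar y,\qquad \int_t^{t+1}p_l\lesssim1 .
\]
\end{claim}

Fix a solution. On $\cK$, equation (\ref{eq:basic}) gives
\begin{equation}\label{eq:onK}
|\dot x_r|\lesssim\eta_r^2(1+\lambda_r),\qquad |\dot\eta_r|\lesssim1+\lambda_r,\qquad \dot\eta_r\le C_0-c_0\lambda_r .
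\end{equation}
The next claim bounds the height of a loss burst by the current distance from the plateau.

\begin{claim}\label{cl:burst}
For all large $t$, we have $p_l(t)\lesssim1+LT\max_{[t-T,t]}|\eta|^2$.
\end{claim}
\begin{proof}
Choose a constant $p_1$ that exceeds the bound on $\int_{t-1}^tp_l$ and satisfies $p_1\min_\cK x_r\ge2\max_\cK\lambda_r^*$ for all $r$. We may assume that $p_l(t)>p_1$. Let $t_0\in(t-1,t)$ be the last time before $t$ at which $p_l=p_1$. By monotonicity, $y_l(t)\ge y_l(t_0)$.

For $r\ni l$, let a check mark denote delay by $\tf$, so that $y_l=\sum_{r\ni l}\check x_r$. At all times, (\ref{eq:basic}) gives
\[
\frac{d\check x_r}{du}\le C_0\check\eta_r^2-c_0\check\eta_r^2(1+\check\lambda_r).
\]
For $t_0+T\le u\le t$ we have $\check\lambda_r(u)\ge p_l(u-\tau_r)\min_\cK x_r\ge2\max_\cK\lambda^*_r$. At these times the inequality therefore holds without its first term. Let $\nu=\max_{r\ni l}\max_{[t_0,t]}|\check\eta_r|$. Integration yields
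\[
0\le y_l(t)-y_l(t_0)\le C_0T\nu^2-c_0\sum_{r\ni l}\int_{t_0}^t\check\eta_r^2(1+\check\lambda_r).
\]
This has two consequences. First, $p_l(t)\le p_1+C_0LT\nu^2$. Second, by (\ref{eq:onK}), each $\check\eta_r^3$ has total variation $O(T\nu^2)$ on $[t_0,t]$. Hence $\nu^3\le\max_{r\ni l}|\check\eta_r(t)|^3+C_0T\nu^2$, and so $\nu\lesssim\max_{r\ni l}|\check\eta_r(t)|+T$. Since $LT^3\le1$, the claim follows.
\end{proof}

Fix one $\mu$ for which Claim~\ref{cl:Smu} holds for every flow. Once the solution has settled in $\cK$, start filters $\dot z_r=\mu(x_r-z_r)$ from $z_r=x_r$. Move the time origin far enough forward that all the preceding estimates hold at every time used below. Let $\Lambda=\sum_r\lambda_r$ and
\[
J_n^a=[(n-a)T,(n+1+a)T],\qquad \nu_n=\max_{J_n^4}|\eta|,\qquad \nu(t)=\nu_n\ \text{ for } nT\le t<(n+1)T .
\]
Integrals without limits are over $[0,\bar nT]$, where $\bar n$ is an arbitrary positive integer. Define
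\[
A=\int\big(|\eta|^4+|\dot z|^2\big),\qquad D=\int d,\qquad H=\sum_{n=0}^{\bar n-1}\nu_n^4\int_{J_n^4}(1+\Lambda),\qquad \cE=A+H .
\]
We will show that $\cE$ stays bounded as $\bar n\to\infty$. The symbol $\cB$ denotes any quantity that is bounded uniformly in $\bar n$; its bound may depend on $L$, $T$ and the solution. All our integrands are bounded, so shifting the range of integration by a bounded amount changes an integral by $\cB$.

\begin{claim}\label{cl:H}
$H\lesssim A+T^2D+\cB$.
\end{claim}
\begin{proof}
Let $J=J_n^4$. We have $\nu_n^2\le\min_J|\eta|^2+\int_J\big|\frac{d}{dt}|\eta|^2\big|$. By (\ref{eq:d}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:H1}
T\nu_n^4\lesssim\int_J|\eta|^4+T^2\int_Jd .
\end{equation}
We also have
\begin{equation}\label{eq:H2}
\nu_n^4\int_J\Lambda\lesssim T\nu_n^4+\int_J|\eta|^4\Lambda .
\end{equation}
This is clear if $|\eta|\ge\nu_n/2$ throughout $J$. Otherwise,
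\[
\nu_n^5\lesssim\int_J\Big|\frac{d}{dt}|\eta|^5\Big|\lesssim\int_J|\eta|^4(1+\Lambda),
\]
while the last inequality of (\ref{eq:onK}) gives $\int_J\Lambda\lesssim T+\nu_n$. These two bounds imply (\ref{eq:H2}).

To bound $\int|\eta|^4\Lambda$, let $\Gamma=|\eta|^4\sum_r\eta_r+C_1\sum_r\eta_r^5$. Then
\[
\partial_{\eta_r}\Gamma=|\eta|^4+4|\eta|^2\eta_r\sum_{r'}\eta_{r'}+5C_1\eta_r^4 .
\]
By Young's inequality, this is $\asymp|\eta|^4$ if $C_1$ is large enough in terms of the number of flows. By (\ref{eq:onK}), $\dot\Gamma\le C_0|\eta|^4-c_0|\eta|^4\Lambda$, and so $\int|\eta|^4\Lambda\lesssim A+\cB$. Now sum (\ref{eq:H1}) and (\ref{eq:H2}) over $n$, noting that each time lies in at most ten of the intervals $J_n^4$.
\end{proof}

The delays enter in two ways. They shift the link losses in time, and they create the discrepancy
\[
\chi_r=q_r-\frac{\lambda_r}{x_r}=q_r\,\frac{x_r(t)-x_r(t-\tau_r)}{x_r(t)} .
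\]

\begin{claim}\label{cl:err}
For $w\in\{x,z\}$, $l\in r$, and uniformly in $|u|\le T$,
\begin{equation}\label{eq:shift}
\int p_l(t)\dot w_r(t+u)\,dt=\int p_l(t-\tb)\dot w_r(t)\,dt+O(LT\cE)+\cB .
\end{equation}
Moreover,
\begin{equation}\label{eq:chi}
\int|\chi_r\dot x_r|\lesssim LT\cE,\qquad \int|\chi_r\dot z_r|\lesssim\sqrt\epsilon\,\cE .
\end{equation}
\end{claim}
\begin{proof}
By (\ref{eq:onK}), $\int\nu^2|\dot x_r|\lesssim H$. Also $\int\nu^2|\dot z_r|\le\int(\nu^4+\dot z_r^2)\le\cE$.

Claim~\ref{cl:burst} gives $p_l\lesssim1+LT\nu_n^2$ on $J_n^3$. Hence $\Lambda\lesssim1+LT\nu_n^2$ on $J_n^2$. We deduce that the oscillation of $p_l$ on $J_n^1$ is $O(LT\nu_n^2)$. If $LT\nu_n^2\ge1$, this follows from the bound on $p_l$ itself. If $LT\nu_n^2<1$, then $|\dot x|\lesssim\nu_n^2$ on $J_n^2$, so $y_l$ varies by $O(T\nu_n^2)$ on $J_n^1$ and the Lipschitz bound applies. Up to $\cB$, the left-hand side of (\ref{eq:shift}) is $\int p_l(t-u)\dot w_r(t)\,dt$. The oscillation bound now proves (\ref{eq:shift}).

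Since $q_r\lesssim\Lambda$, the same estimates give
\[
|\chi_r|\lesssim\Lambda\,T\nu^2(1+LT\nu^2)\lesssim T\nu^2+LT^2\nu^4(1+\Lambda).
\]
As $|\dot z_r|\lesssim1$, this and (\ref{eq:small}) prove the second bound in (\ref{eq:chi}). Finally, $\nu\lesssim1$ and $LT^2(1+\Lambda)\lesssim LT(T+LT^2)\lesssim LT$. So $|\chi_r|\lesssim LT\nu^2$, which proves the first bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $X_r=\int q_r\dot x_r$ and $Z_r=\int q_r\dot z_r$. Integrating (\ref{eq:S}) and (\ref{eq:Smu}) and using (\ref{eq:chi}), we get
\begin{align}
X_r&=-\int d_r+O(LT\cE)+\cB,\label{eq:X}\\
Z_r&\le-c_0\int(\eta_r^4+\dot z_r^2)+C_0\sqrt\epsilon\,\cE+\cB.\label{eq:Z}
\end{align}

\emph{The unfiltered balance.} At each link, $\int p_l\dot y_l=\int\frac{d}{dt}\Phi_l(y_l)=\cB$. Summing over $l$ and applying (\ref{eq:shift}) with $u=-\tf$ gives $\sum_rX_r=O(LT\cE)+\cB$. Since every $d_r\ge0$, equation (\ref{eq:X}) yields
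\begin{equation}\label{eq:D}
D+\sum_r|X_r|\lesssim LT\cE+\cB .
\end{equation}
This alone would finish the proof if $LT$ were small. The filter gains a further factor of $T$.

\emph{The filtered balance.} Let $Y_l(t)=\sum_{r\ni l}z_r(t-\tf)$, so that $\dot Y_l=\mu(y_l-Y_l)$. Because $P_l$ is nondecreasing,
\begin{equation}\label{eq:link2}
p_l\dot Y_l\ge P_l(Y_l)\dot Y_l=\frac{d}{dt}\Phi_l(Y_l),\qquad\text{and hence}\qquad \sum_l\int p_l\dot Y_l\ge\cB .
\end{equation}
From $\ddot z_r=\mu(\dot x_r-\dot z_r)$ we have
\[
\dot z_r(t-\tf)=\dot z_r(t+\tb)+\mu\int_{-\tf}^{\tb}(\dot z_r-\dot x_r)(t+u)\,du .
\]
Multiply by $p_l(t)$, integrate in $t$, and sum over all pairs $l\in r$. The first term on the right contributes $\sum_rZ_r+\cB$. In the second, the range of $u$ has length $\tau_r\le T$ for every $l\in r$, and (\ref{eq:shift}) applies at each $u$. Therefore
\[
\sum_l\int p_l\dot Y_l=\sum_r\big[(1+\mu\tau_r)Z_r-\mu\tau_rX_r\big]+O(LT^2\cE)+\cB .
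\]
Together with (\ref{eq:Z}), (\ref{eq:D}), (\ref{eq:link2}) and (\ref{eq:small}), this gives $A\lesssim\sqrt\epsilon\,\cE+\cB$.

\emph{Conclusion.} Claim~\ref{cl:H} and (\ref{eq:D}) now give $H\lesssim\sqrt\epsilon\,\cE+\cB$ as well. Thus $\cE\le C_0\sqrt\epsilon\,\cE+\cB$, where $C_0$ depends only on the network data. Choose $\epsilon$ so that $C_0\sqrt\epsilon\le1/2$. Then $\cE$ is bounded uniformly in $\bar n$, and so $\int_0^\infty|\eta|^4<\infty$.

Along our solution, both $\eta$ and $\dot\eta$ are Lipschitz in time. By Barbalat's lemma, a uniformly continuous function with a convergent integral tends to zero. Applied to $|\eta|^4$ and then to $\dot\eta$, it gives $\eta\to0$ and $\dot\eta\to0$. By (\ref{eq:onK}), $\dot x\to0$, and so (\ref{eq:etaxi}) gives $\nabla F(x(t))\to0$. Since $x(t)$ stays in a compact subset of the open orthant, $x(t)\to\hat x$. Thus every solution converges to the fixed point, which is stable by Theorem~\ref{thm:local}.
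\end{proof}

\subsection*{Summary}
Under Assumption A, system (\ref{eq:source})--(\ref{eq:net}) has the following properties on every network.
\begin{description}
\item[(a)] It has a unique fixed point, which maximizes the net utility $-F$.
\item[(b)] The fixed point is locally uniformly asymptotically stable for all delays.
\item[(c)] Under the condition of Theorem~\ref{thm:global}, every solution converges, with $|x(t)-\hat x|=O(t^{-1/2})$. In particular, without delays this holds however steep the loss functions are.
\end{description}

\section{Applications}\label{sec:app}
We now restore $k_r=c_r/(b_r\tau_r)$. Fix the routes, the factors $b_r$, and positive ratios $\bar c_r,\bar\tau_r,\bar C_l$. Consider the networks with scaling factors $c_r=c\bar c_r$, round-trip times $\tau_r=\tau\bar\tau_r$ and capacities $C_l=C\bar C_l$. The round-trip times may be split arbitrarily into forward and backward parts.

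\begin{corollary}\label{cor}
\emph{(a)} Let $P_l(y)=(1-C_l/y)^+$. There is $\epsilon_1>0$, depending only on the fixed quantities, such that the fixed point is globally asymptotically stable whenever $C\tau\ge1$ and $cC^2\tau^5\le\epsilon_1$.

\emph{(b)} Let $P_l(y)=\min\{1,(y/C_l)^B\}$, with a common exponent $B\ge1$. For any fixed $c$, $\tau$ and $B$, the fixed point is globally asymptotically stable for all sufficiently large $C$.
\end{corollary}
\begin{proof}
Measure rates in units of $x_0$ and time in units of $K_0$. The system keeps its form, with parameters $k_rK_0^3/x_0$, delays $\tau_r/K_0$, and loss functions $x_0K_0P_l(x_0y)$. The choice $K_0=(x_0\tau/c)^{1/3}$ turns $k_r$ into the fixed number $\bar c_r/(b_r\bar\tau_r)$.

(a) Take $x_0=C$. The new loss functions are $CK_0(1-\bar C_l/y)^+$, and
\[
CK_0\,(\tau/K_0)^2=(cC^2\tau^5)^{1/3},\qquad CK_0=(C\tau)^2(cC^2\tau^5)^{-1/3}.
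\]
If $\epsilon_1\le1$, then $CK_0\ge1$. So Assumption A holds with the fixed values $y^-=\min_l\bar C_l$, $y^+=2\max_l\bar C_l$ and $p_0=1/2$. Theorem~\ref{thm:global} applies with $L=CK_0\max\{1,1/y^-\}$ once $\epsilon_1$ is small.

(b) Choose $x_0$ so that $x_0K_0(x_0/C)^B=1$. Then $x_0$ and $K_0$ tend to infinity with $C$. The new loss functions are $\min\{x_0K_0,(y/\bar C_l)^B\}$. For large $C$ they satisfy Assumption A with $y^-=\min_l\bar C_l$, $y^+=\max_l\bar C_l$ and $p_0=1$. Their Lipschitz constants on $[0,\bar y]$ are bounded, while the new delays tend to zero.
\end{proof}

Since $cC^2\tau^5=c(C\tau)^2\tau^3$, part (a) allows arbitrarily large bandwidth-delay products, provided that the delays are short enough. Its condition cannot be relaxed beyond the constant, even in the setting of \cite{vht}.

\begin{theorem}\label{thm:sharp}
Consider one flow on one link with $P(y)=(1-C/y)^+$. There are $\epsilon_2,M_2>0$, depending only on $b$, such that the following holds. If $c\tau^2/C\le\epsilon_2$ and $cC^2\tau^5\ge M_2$, then some solution has $\liminf x(t)\le C/8$ and $\limsup x(t)\ge C$.
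\end{theorem}
\begin{proof}
Rescale as above with $x_0=C$ and $K_0=(bC\tau/c)^{1/3}$. Then $k=1$ and $\lambda(t)=L\,(x(t-T)-1)^+$, where $L=CK_0$ and $T=\tau/K_0$. We have $T^3=c\tau^2/(bC)$ and $(LT^2)^3=cC^2\tau^5/b$.

Call $t_0$ a \emph{crossing} if $x(t_0)=1$, $x\le1$ on $[t_0-T,t_0]$, and $K(t_0)\le1/2$. After a crossing, $\lambda=0$ on $[t_0,t_0+T]$. On this interval $b(s-K)^3\ge7/8$, so $\dot x=3b(s-K)^2\ge c_0$. It follows that $\int_{t_0+T}^{t_0+2T}\lambda\ge c_0LT^2/2$. By (\ref{eq:rho}), for $t\in[t_0+2T,t_0+3T]$,
\[
\rho(t)\le C_0e^{-c_0LT^2}+3T\le1/2,
\]
if $M_2$ is large and $\epsilon_2$ is small. On this interval $x\le\rho^3\le1/8$ and $K\le1/2$.

From time $t_0+3T$ on, $\lambda=0$ until $x$ returns to $1$. Meanwhile $K$ is constant and $\dot s=1$, so $x$ does return to $1$, and that time is again a crossing. The constant initial condition $K=s=1/2$ leads to a first crossing in the same way, and hence to infinitely many.
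\end{proof}

These results are consistent with the simulations reported in \cite{vht}, which use $c=0.4$ and $1$~Gbps per flow. Assuming $1000$-byte packets, $cC^2\tau^5$ is about $6\cdot10^{-6}$, $0.6$ and $6\cdot10^{4}$ for $\tau=1$, $10$ and $100$~ms. The reported runs converge in the first two cases, and a distant initial condition fails to converge in the third. The comparison is only qualitative, since we have not evaluated $\epsilon_1$ or $M_2$.

\section{Conclusion}\label{sec:concl}
We have shown that the CUBIC fluid model, with additive monotone losses, converges globally to the maximizer of a network utility on every topology, provided that the loss slope times the square of the largest delay is small enough. The plateau of the window function, which makes linearization inconclusive, is also what controls the loss bursts in our proof and makes a quadratic condition possible.

The constant in this condition depends on the network, and we have not shown that it is uniform over topologies. We proved the converse only for a single link. All results concern the fluid model, which omits queueing delay, the thinning of traffic by upstream losses, and the randomness of individual losses. Which of the conclusions survive these effects is a separate question.

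\section{Appendix}
\begin{proof}[Proof of Claim~\ref{cl:absorb}]
\emph{Upper bound.} If $x_r(t-\tau_r)\ge y^+$, then $q_r(t)\ge p_0$. By (\ref{eq:rho}), there is thus a constant $x_1\ge y^+$ such that $\dot\rho_r(t)\le-1$ whenever both $x_r(t)$ and $x_r(t-\tau_r)$ are at least $x_1$. Hence $x_r$ falls below $x_1$ at some time. In any later excursion above $x_1$, the quantity $\rho_r$ can grow only during the first $\tau_r\le1$ time units, at speed at most $1$. So eventually $\rho_r\lesssim1$ and $y_l\le\bar y$, where $\bar y$ depends only on the network data.

From then on, $\dot x_r\le3k_rb_r(s_r-K_r)^2\lesssim1$ by (\ref{eq:basic}). Therefore
\begin{equation}\label{eq:rise}
p_l(t+T)\le p_l(t)+C_0LT .
\end{equation}

\emph{Average loss.} Fix a link $l$, and for $r\ni l$ put $\tilde\rho_r(t)=\rho_r(t+\tb)$. Choose a constant $\Delta>0$ so small that flows with $\rho_r\le2\Delta$ have total rate at most $y^-$. Take $\epsilon$ small enough that $T\le\Delta/4$.

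If $\tilde\rho_r(t)\ge\Delta$, then $\rho_r(t-\tf)\ge\Delta/2$, because $\dot\rho_r\le1$. Since $\lambda_r(t+\tb)\ge x_r(t-\tf)p_l(t)$, inequality (\ref{eq:rho}) gives
\[
\frac{d\tilde\rho_r}{dt}\le1-c_0\Delta^4p_l(t)\qquad\text{whenever }\tilde\rho_r(t)\ge\Delta .
\]
As $\tilde\rho_r\lesssim1$, there is a constant $m_0$ with the following property. If $\int_{t_1}^{t_2}p_l=m_0$ with $t_2\le t_1+\Delta$, then each $\tilde\rho_r$ is below $\Delta$ somewhere in $[t_1,t_2]$. In that case $\tilde\rho_r\le2\Delta$ on $[t_2,t_1+\Delta]$. Since $\rho_r(t-\tf)=\tilde\rho_r(t-\tau_r)$, we get $y_l(t)\le y^-$ and $p_l(t)\le p_0$ for $t_2+T\le t\le t_1+\Delta$.

Given a large $t_1$, we bound $\int_{t_1+2T}^{t_1+\Delta}p_l$ in three cases.
\begin{itemize}
\item If no such $t_2$ exists, the integral is at most $m_0$.
\item If $t_2\le t_1+T$, it is at most $p_0\Delta$.
\item If $t_2>t_1+T$, then (\ref{eq:rise}) gives $\int_{t_2}^{t_2+T}p_l\le m_0+C_0LT^2$. So the integral is at most $2m_0+C_0+p_0\Delta$.
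\end{itemize}
The interval $[t_1+2T,t_1+\Delta]$ has length at least $\Delta/2$. Hence $\int_t^{t+1}p_l\lesssim1$ for all large $t$.

\emph{Lower bound.} We now have $\int_{t-1}^t\lambda_r\lesssim1$ for large $t$, and so
\[
s_r(t)\ge\int_{t-1}^t\exp\Big(-\int_u^t\lambda_r\Big)du\ge s_0
\]
for a constant $s_0>0$. Since $s_r$ is bounded above and $\dot s_r=1-\lambda_rs_r$, the integral of $\lambda_r$ over time diverges. While $K_r\le s_0/2$, we have $\frac{d}{dt}K_r^3\ge b_r\lambda_r(s_0/2)^3$. Thus $K_r\ge s_0/2$ for all large $t$. Together with the upper bound on $\rho_r$, this defines $\cK$.
\end{proof}

\end{document}
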